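# Sample amplification along a reveal path: Optimal rates via the learning curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample amplifier turns $n$ independent draws from an unknown distribution into $n+m$ points that look like independent draws, even to a verifier who knows the distribution. Learning is known to imply amplification, but matching lower bounds have required special structure. We prove a general converse. For every family with bounded likelihood ratios, the optimal amplification error is of order $m\sqrt{R_n/n}$, where $R_n$ is the minimax risk of learning the family. This holds up to an additive $m/n$ and a factor of two in the sample size. The same law holds, with dimension-free constants, for arbitrary families of product distributions with coordinatewise bounded ratios, and for Gaussian means in an arbitrary set. Examples show that each direction can fail without assumptions. For bounded ratios we also answer a question of Axelrod, Garg, Sharan and Valiant: if the verifier sees all but $h$ of the inputs, the number of points that can be added is of order $\sqrt{h/R_n}+1/R_n$. The proofs compare the growth of information along a reveal path with its fluctuations.

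## 1 Introduction

Generative models are often used to enlarge the data sets on which they were trained. Axelrod, Garg, Sharan and Valiant [AGSV20] introduced *sample amplification* to determine when this can be done without detection. For a family $\{P_\theta:\theta\in\Theta\}$, the optimal error is

$$
\delta(n,m):=\inf_T\ \sup_{\theta\in\Theta}\ \mathrm{TV}\big(P_\theta^{n}T,\ P_\theta^{n+m}\big),\tag{1}
$$

where $T$ ranges over Markov kernels from $n$ points to $n+m$ points. This is also Le Cam's deficiency between two sample sizes, which measures the information in additional observations [LC74].

For a Gaussian with unknown mean in $\mathbb R^d$, one can add about $n/\sqrt d$ points and no more [AGSV20]. Amplification therefore begins at $n\asymp\sqrt d$, long before learning does. In this paper, we identify the quantity that replaces $d$ for a general family.

### 1.1 Overview

We address two questions.

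> **Q1:** Is the amount of possible amplification determined by the rate at which the family can be learned?
>
> **Q2:** How much amplification remains possible when the verifier is shown a random subsample of the input?

The relation with learning is a central theme of [AGSV20, AGHSV24], and the latter paper proves that a good estimator yields a good amplifier. The missing direction is the converse. An amplifier may rewrite every input point, so there is no evident way to extract an estimator from it. Question Q2 is among the open directions of [AGSV20].

Theorems 1 and 2 answer Q1 affirmatively under a bound on likelihood ratios, or for Gaussian noise, with no condition on the parameter set. Corollary 1 extends the converse, up to a logarithm, to every family with bounded densities. Proposition 1 shows that the law can fail for unrestricted families. Theorem 3 answers Q2 for every family with bounded likelihood ratios.

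Our approach comes from Wainwright's analysis of masking diffusion [Wai26]. That work follows mutual information along a Bernoulli reveal process and expresses its derivative through single-site posteriors. It finds that the best step length for a sampler with frozen posteriors scales as the inverse square root of a local information density. We regard a data set as a partly revealed array, and an amplifier as one step along its reveal path. The density in [Wai26] is a second derivative of the information. Ours is a first derivative, because the verifier knows $\theta$. We show that it limits the step length of every amplifier.

### 1.2 Related work

Le Cam [LC74] bounded (1) using estimators. Helgeland [Hel82] and Mammen [Mam86] obtained the order $m/n$ in fixed dimension. Low and Zhou [LZ07] studied the related problem of Poissonization for smooth densities.

The closest work is that of Axelrod, Garg, Han, Sharan and Valiant [AGHSV24]. They give amplifiers based on sufficiency and on shuffling, and bound the error of the latter by a $\chi^2$ estimation risk. Our upper bounds use their constructions. Their general lower bounds concern exponential families and models whose parameters split into independent components, and they treat several further examples individually. To our knowledge, no converse in terms of the learning rate was known for an arbitrary parameter set. For a recent use of amplification in estimation, see [FKMT26].

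Our Lemma 1 is an information-spectrum argument in the tradition of Verdú and Han [VH94]. Polyanskiy and Verdú [PV14] combined such arguments with variance bounds for the information density in channel coding. Lemma 3 is a version of the classical argument of Le Cam [LC73] and Birgé [Bir83].

## 2 Overview: information growth and amplification

### 2.1 Models and learning curves

Sample spaces are standard Borel, and $\Theta$ is arbitrary. We consider two models.

- **Model (B).** Each $P_\theta=\bigotimes_{j=1}^dP_{\theta,j}$ is a product, and $dP_{\theta,j}/dP_{\theta',j}\le B$ for all $\theta,\theta',j$.
- **Model (G).** We have $P_\theta=N(\theta,I_d)$ with $\Theta\subseteq\mathbb R^d$. Here we set $B:=1$.

With $d=1$, model (B) is any family with bounded likelihood ratios, on any sample space. For $d>1$, the parameter may tie the coordinates together in any way, and the joint likelihood ratio may be as large as $B^d$. Write

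$$K:=2+\log B,\qquad \kappa:=BK.$$

The *learning curve* is

$$
R_n:=\inf_{\widehat Q}\ \sup_\theta\ \mathbb E_\theta\,\mathrm{KL}(P_\theta\|\widehat Q),\tag{2}
$$

where $\widehat Q$ is computed from $n$ samples. In model (B) the estimate is a product distribution. In model (G) it is $N(\hat\theta,I_d)$, so that the loss is $\frac12\|\hat\theta-\theta\|^2$.

We use the minimax theorem in the following standard form (see [LC86, Ch. 2]): $R_n$ is the supremum of the Bayes risks over finitely supported priors. In model (B), one may also require $B^{-1}\le d\widehat Q_j/dP_{\theta,j}\le B$ for all $\theta,j$. Indeed, such estimators form a weakly compact convex set containing the Bayes estimators, and each risk is convex and lower semicontinuous on it.

For any family,

$$
\delta(n',m')\le\delta(n,m)\quad(n'\ge n,\ m'\le m),\qquad \delta(n,Lm)\le L\,\delta(n,m)\quad(L\in\mathbb N).\tag{3}
$$

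The first bound follows by carrying extra inputs along and deleting extra outputs. The second follows by applying an amplifier $L$ times and using the triangle inequality.

### 2.2 The reveal process

Fix a finitely supported prior $\pi$ and draw $\theta\sim\pi$. We define an observation $X_s$ for each real sample size $s\ge0$.

In model (B), let $(Z_{ij})$ be an array whose rows are independent draws from $P_\theta$, and let $U_{ij}$ be independent uniform variables on $[0,1]$. Entry $(i,j)$ is revealed at time $i-1+U_{ij}$, and $X_s$ records the positions and values revealed by time $s$. Each row thus undergoes the reveal process of [Wai26] in turn. In model (G), let $X_s=s\theta+W_s$, where $W$ is a standard Brownian motion.

In both models, $X_k$ is equivalent to $k$ samples when $k$ is an integer. Moreover, for $s\le s'$, one can simulate $X_s$ from $X_{s'}$ without knowing $\theta$.

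### 2.3 Information growth and its fluctuations

Define the information density, its mean, and its conditional variance by

$$
\iota_s(\theta,x):=\log\frac{\pi(\theta\mid X_s=x)}{\pi(\theta)},\qquad I(s):=\mathbb E\,\iota_s(\theta,X_s),\qquad \sigma^2(s):=\mathbb E\,\mathrm{Var}\big(\iota_s(\theta,X_s)\mid\theta\big).
$$

An amplifier cannot create information. It can succeed only if the information it lacks is hidden by random fluctuation.

**Lemma 1 (Growth is limited by fluctuation).** *Suppose that some kernel simulates $X_{s'}$ from $X_s$ with total variation error at most $1/4$ for every $\theta$. Then*

$$
I(s')-I(s)\le 2\sigma(s)+2\sigma(s')+\log4.\tag{4}
$$

*At integer times, this holds for any family.*

Both sides of (4) are governed by one local quantity.

**Lemma 2 (Local control).** *In both models, $I$ is concave. Its right derivative $r(s)$ equals the Bayes risk for the loss in (2) when $s$ is an integer, and*

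$$
\sigma^2(s)\le\kappa\,s\,r(s).\tag{5}
$$

*In model (B), we also have $\sigma^2(k)\le K\,k\,r(k-1)$ for integers $k\ge1$.*

See Sections 5.1 and 5.2 for the proofs.

**Role of the logarithmic clock.** In the coordinate $\lambda=\log s$, information has density $\mathsf q=s\,r(s)$. Heuristically, a step of length $\Delta\lambda$ must supply information $\mathsf q\,\Delta\lambda$, while the fluctuations are at most of order $\sqrt{\mathsf q}$. This suggests that $\Delta\lambda\lesssim1/\sqrt{\mathsf q}$. The proof must also handle densities that drop sharply within a step. It does so with a geometric sequence of steps, the first of which may be far shorter than one sample.

## 3 Amplification and learning

### 3.1 A general converse

**Theorem 1 (Amplification implies learning).** *In model (B) or (G), for all integers $n,m\ge1$,*

$$
\delta(n,m)<\frac18\quad\Longrightarrow\quad R_{n+2m}\le\frac{144\,\kappa\,(n+2m)}{m^2}.
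$$

See Section 5.3 for the proof. Together with the known amplifiers, this determines the optimal error.

**Theorem 2 (Square-root law).** *There is a universal constant $c>0$ such that, in model (B) or (G), for all $n\ge2$ and $1\le m\le n$,*

$$
c\min\Big\{1,\ m\sqrt{\frac{R_{2n}}{\kappa n}}\Big\}-\frac mn\ \le\ \delta(n,m)\ \le\ m\sqrt{\frac{2B\,R_{\lfloor n/2\rfloor}}{n}}.\tag{6}
$$

*The term $m/n$ can be removed if two members of the family have Hellinger affinity $e^{-1/(32n)}$.*

See Section 5.4 for the proof. The last condition holds for all large $n$ in any Hellinger-connected family with at least two members. Thus $nR_n$ plays the role that the dimension plays for an unrestricted Gaussian mean.

### 3.2 Some consequences

**A threshold at $\sqrt n$.** By (6), we have $\delta(n,\lceil\sqrt n\rceil)\to0$ if and only if $R_n\to0$. So $\sqrt n$ additional observations are asymptotically free exactly when the family is uniformly learnable.

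**Metric entropy.** Consider a connected family with bounded likelihood ratios whose Hellinger metric entropy at scale $\eta$ is of order $\eta^{-\gamma}$. Then $R_n\asymp n^{-2/(2+\gamma)}$ [YB99], and hence

$$\delta(n,m)\asymp\min\big\{1,\ m\,n^{-(4+\gamma)/(4+2\gamma)}\big\}.$$

**Structured means.** If $\Theta$ is any nontrivial cone in model (G), rescaling gives $R_n=R_1/n$. Therefore $\delta(n,m)\asymp\min\{1,m\sqrt{R_1}/n\}$. Learning begins at $n\asymp R_1$ and amplification at $n\asymp\sqrt{R_1}$, so the quadratic gap of [AGSV20] holds for every cone. For $p\times p$ matrices of rank at most $k$, we have $R_1\asymp kp$ [DG14], and about $n/\sqrt{kp}$ points can be added.

The converse also extends to densities that may vanish. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Corollary 1 (Bounded densities).** *Suppose that $dP_\theta/d\nu\le B$ for all $\theta$, where $\nu$ is a probability measure. If $\delta(n,m)<1/8$ with $1\le m\le n$, then some estimator based on $5n$ samples satisfies*

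$$\sup_\theta\mathbb E_\theta H^2(P_\theta,\widehat Q)\le \frac{C\,n\log(2nB)}{m^2},$$

*where $C$ is universal.*

See Section 5.5 for the proof. This covers every family on an alphabet of size $B$.

### 3.3 Why the assumptions matter

**Proposition 1.**

*(a) For each $d$, there is a family with $\delta(n,m)\le m/n$ for all $n,m$, whose minimax squared Hellinger risk from $N$ samples is at least a universal positive constant whenever $N\le\sqrt d$.*

*(b) For each $n$ and $\gamma\in(0,1)$, there is a finite family with densities bounded by $e$, whose KL risk is at most $\gamma$ at every sample size, and for which $\delta(n,\lceil2/\gamma\rceil)\ge1/4$.*

See Section 5.6 for the proof. In part (a), a family that cannot be learned can be amplified by a constant factor, so the lower bound in (6) fails. In part (b), the upper bound fails once $n\gg1/\gamma$.

## 4 Verifiers that see part of the input

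We formalize Q2 as follows. The verifier receives the amplifier's output and a uniformly random ordered subsample of $n-h$ inputs. The amplifier does not know which inputs are chosen. In the ideal experiment, the verifier receives $n+m$ independent draws and a uniformly random ordered subsample of $n-h$ of them. Let $\delta_h(n,m)$ be the minimax total variation distance between these two pairs, so that $\delta_n(n,m)=\delta(n,m)$.

**Theorem 3 (Partial disclosure).** *In model (B) with $d=1$, there are constants $c,C>0$, depending only on $B$, such that for $n\ge2$, $1\le m\le n$ and $0\le h\le n$,*

$$
c\min\Big\{1,\ \frac{m}{\sqrt{h/R_{Cn}}+1/R_{Cn}}\Big\}-\frac mn\ \le\ \delta_h(n,m)\ \le\ m\sqrt{\frac{2B\,R_{\lfloor n/2\rfloor}}{h+m}}.\tag{7}
$$

See Section 5.7 for the proof.

Suppose that $R_{Cn}\asymp R_{\lfloor n/2\rfloor}$ and that $nR_n$ is large. At a small constant error, the two bounds then give the same threshold,

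$$m\asymp\sqrt{h/R_n}+1/R_n.$$

Disclosing any fixed fraction of the input below one costs only a constant factor. The advantage over simply sampling from an estimate disappears when about $1/R_n$ inputs remain hidden.

## 5 Proofs

We use the following bounds, valid when $v=dQ/dP\in[1/B,B]$:

$$
\chi^2(Q\|P)\le2B\,\mathrm{KL}(P\|Q),\qquad \mathbb E_P\log^2v\le K\,\mathrm{KL}(P\|Q),\tag{8}
$$

$$
H^2(P,Q)\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le4B\,H^2(P,Q).\tag{9}
$$

To check (8), write $\mathrm{KL}(P\|Q)=\mathbb E_P[v-1-\log v]$. Then use $v-1-\log v\ge(v-1)^2/(2\max\{1,v\})$ for the first bound, and $e^{-x}-1+x\ge x^2/(2+x_+)$ with $x=-\log v$ for the second. The last bound in (9) follows from $(1+\sqrt B)^2\le4B$, and the others are standard.

### 5.1 Proof of Lemma 1

Let $Y$ be the output of the kernel, and fix a version of the posterior given $X_{s'}$. Conditionally on $(X_s,Y)$, the parameter has law $\pi(\cdot\mid X_s)$. Hence

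$$
\mathbb E\exp\big\{\iota_{s'}(\theta,Y)-\iota_s(\theta,X_s)\big\}=\mathbb E\,\frac{\pi(\theta\mid X_{s'}=Y)}{\pi(\theta\mid X_s)}\le1.\tag{10}
$$

Let $\sigma_\theta(s)$ be the standard deviation of $\iota_s(\theta,X_s)$ given $\theta$, and set

$$a_\theta=\mathbb E_\theta\,\iota_s(\theta,X_s)+2\sigma_\theta(s),\qquad b_\theta=\mathbb E_\theta\,\iota_{s'}(\theta,X_{s'})-2\sigma_\theta(s').$$

Fix $\theta$. By Chebyshev's inequality, the event $\iota_s(\theta,X_s)>a_\theta$ has probability at most $1/4$. By Chebyshev's inequality and the accuracy of the kernel, the event $\iota_{s'}(\theta,Y)<b_\theta$ has probability at most $1/2$. So the exponent in (10) is at least $b_\theta-a_\theta$ with probability at least $1/4$.

It follows that $\mathbb E_\pi e^{b_\theta-a_\theta}\le4$, and Jensen's inequality gives $\mathbb E_\pi[b_\theta-a_\theta]\le\log4$. Since $\mathbb E_\pi\sigma_\theta(s)\le\sigma(s)$, and likewise at $s'$, this proves (4). ∎

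### 5.2 Proof of Lemma 2

**Model (B).** Let $A$ be a set of positions chosen independently of $(\theta,Z)$. Define the single-site posterior and its risk by

$$\mu_{j,A}:=\sum_{\theta'}\pi(\theta'\mid Z_A)P_{\theta',j},\qquad \ell_j(A):=\mathbb E\,\mathrm{KL}(P_{\theta,j}\|\mu_{j,A}).$$

We need three facts.

1. The distribution $\mu_{j,A}$ minimizes the posterior expected KL loss. Hence $\ell_j$ is non-increasing in $A$.
2. Revealing a position $e=(i,j)\notin A$ changes the information density by $\log(dP_{\theta,j}/d\mu_{j,A})(Z_e)$. This increment has mean $\ell_j(A)$. By (8), its second moment is at most $K\ell_j(A)$.
3. We have $\ell_j(A)\le B\,\ell_j(A\cup\{e\})$. Indeed, revealing one entry multiplies each posterior weight by at least $1/B$. The minimal posterior expected loss therefore falls by a factor of at most $B$.

Write $s=k+t$ with $k$ an integer and $t\in[0,1)$. Let $A_s$ be the revealed set, and put $e_j=(k+1,j)$. The mutual information is multilinear in the reveal probabilities of $e_1,\dots,e_d$. Differentiating and using fact 2 gives

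$$r(s)=\sum_{j=1}^d\ell_j(A_s\setminus\{e_j\}).$$

The sets in this sum increase with $s$, including across integer times. So $r$ is non-increasing, and the continuous function $I$ is concave. At $t=0$, the sum is the Bayes risk.

Given $\theta$, the possibly masked entries of $X_s$ are independent. The Efron–Stein inequality [BLM13] states that $\mathrm{Var}(f)\le\sum_e\mathbb E(f-f_e)^2$ whenever $f_e$ does not depend on variable $e$. Take $f_e$ to be the information density with position $e$ masked. By fact 2,

$$
\sigma^2(s)\le K\sum_{j=1}^d\Big\{\sum_{i=1}^k\ell_j\big(A_s\setminus\{(i,j)\}\big)+t\,\ell_j(A_s\setminus\{e_j\})\Big\}.
$$

By facts 3 and 1, each term of the inner sum is at most $B\ell_j(A_s)\le B\ell_j(A_s\setminus\{e_j\})$. This proves (5). When $t=0$, the set $A_k\setminus\{(i,j)\}$ contains $k-1$ complete rows, so fact 1 gives $\sigma^2(k)\le Kk\,r(k-1)$.

**Model (G).** The I-MMSE identity [GSV05] states that $I'(s)=\frac12\mathbb E\|\theta-\mathbb E[\theta\mid X_s]\|^2$. This is the Bayes risk, and it is non-increasing in $s$. Moreover, $\nabla_x\iota_s(\theta,x)=\theta-\mathbb E[\theta\mid X_s=x]$. The Poincaré inequality for $N(s\theta,sI_d)$ gives $\sigma^2(s)\le s\,\mathbb E\|\nabla_x\iota_s\|^2=2s\,r(s)$. ∎

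### 5.3 Proof of Theorem 1

Fix a finitely supported prior. Set $N=n+2m$ and $D=4\sqrt{\kappa N}$.

**One step.** Take real numbers $s\ge n$ and $0<u\le m$ with $s+u\le N$. From $X_s$ we can produce $\lfloor s\rfloor$ samples. By (3), we can add $2m$ more with error below $1/4$. Since $\lfloor s\rfloor+2m\ge s+u$, we can then simulate $X_{s+u}$ with the same error. Lemmas 1 and 2 yield

$$
u\,r(s+u)\le I(s+u)-I(s)\le D\sqrt{r(s)}+\log4.\tag{11}
$$

Since $u\log4\le3D^2$, it follows that

$$
r(s)\le\frac{36D^2}{u^2}\quad\Longrightarrow\quad r(s+u)\le\frac{6D^2+u\log4}{u^2}\le\frac{36D^2}{(2u)^2}.\tag{12}
$$

**A geometric schedule.** Since $r(n)$ is finite, the hypothesis of (12) holds at $s=n$ with $u=2^{-J}m$ for a large enough integer $J$. Apply (12) with the successive step lengths $2^{-J}m,\ 2^{-J+1}m,\ \dots,\ m$. Their sum is less than $2m$, so every step is admissible, and

$$r(N)\le\frac{9D^2}{m^2}=\frac{144\,\kappa N}{m^2}.$$

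This bound does not depend on the prior. The minimax theorem completes the proof. ∎

### 5.4 Proof of Theorem 2

**Lower bound.** Let $\varepsilon=\delta(n,m)+m/n$. We may assume that $\varepsilon<1/16$. Set $L=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$. Then $Lm\le n/8$, and (3) gives $\delta(n,Lm)<1/8$. By Theorem 1,

$$R_{2n}\le R_{n+2Lm}\le\frac{180\,\kappa n}{L^2m^2}\le\frac{215^2\,\kappa n\,\varepsilon^2}{m^2}.$$

Rearranging proves the lower bound.

Now suppose that $P$ and $P'$ have affinity $e^{-1/(32n)}$. Their $n$-fold products are at total variation distance at most $1/4$, and their $64n$-fold products are at distance at least $1-e^{-2}$. Data processing gives $\delta(n,63n)\ge0.3$. By (3), we get $\delta(n,m)\ge m/(214n)$. Hence $\varepsilon\le215\,\delta(n,m)$, which removes the term $m/n$.

**Upper bound in model (B).** We follow [AGHSV24]. Let $S_{h,m}$ be the law of a uniform shuffle of $h$ independent draws from $P$ and $m$ independent draws from $Q$. Its density with respect to $P^{h+m}$ is the average of $\prod_{i\in A}(dQ/dP)(z_i)$ over all $m$-subsets $A$. For independent uniform $m$-subsets $A$ and $A'$,

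$$1+\chi^2(S_{h,m}\|P^{h+m})=\mathbb E\big(1+\chi^2(Q\|P)\big)^{|A\cap A'|}\le\Big(1+\frac{m\,\chi^2(Q\|P)}{h+m}\Big)^m.$$

The inequality holds because a hypergeometric variable is dominated in convex order by the corresponding binomial [Hoe63]. Since $\mathrm{KL}\le\log(1+\chi^2)$, we obtain

$$
\mathrm{KL}(S_{h,m}\|P^{h+m})\le\frac{m^2}{h+m}\,\chi^2(Q\|P).\tag{13}
$$

Keep the first $k=\lfloor n/2\rfloor$ rows and compute a minimax estimate $\widehat Q$ from them. In each column $j$, append $m$ draws from $\widehat Q_j$ to the other $h=n-k$ entries and shuffle, independently across columns. Given the first $k$ rows, the columns are independent. By (13) and (8), the KL divergence of the output from $P_\theta^{n+m}$ is at most $2Bm^2R_k/(h+m)$. Pinsker's inequality and $h\ge n/2$ give (6).

**Upper bound in model (G).** Compute $\hat\theta$ from the first $k$ samples, and let $\bar Z$ be the mean of the other $h$. Put $a=\sqrt{h/(h+m)}$ and $V=a\bar Z+(1-a)\hat\theta$. Given the first $k$ samples, $V$ is Gaussian with covariance $I_d/(h+m)$. Its KL divergence from $N(\theta,I_d/(h+m))$ is

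$$\tfrac12\big(\sqrt{h+m}-\sqrt h\big)^2\|\hat\theta-\theta\|^2\le\frac{m^2}{4h}\cdot\tfrac12\|\hat\theta-\theta\|^2.$$

Generate $h+m$ points from the law of a Gaussian sample conditioned to have mean $V$, which does not depend on $\theta$. Append them to the first $k$ samples and apply Pinsker's inequality. ∎

### 5.5 Proof of Corollary 1

By (3), we may assume that $m$ is a power of two. Let $\eta=1/(24n)$ and $\widetilde P_\theta=(1-\eta)P_\theta+\eta\nu$. This family satisfies model (B) with $d=1$ and ratio bound $24nB$. Its amplification error is less than $1/8+(2n+m)\eta\le1/4$.

Fix a finitely supported prior on the smoothed family. Put $\widetilde K=2+\log(24nB)$ and $D=4\sqrt{5n\widetilde K}$. Take integers $k\ge n$ and $1\le u\le m$ with $k+2u\le5n$. Apply Lemma 1 at times $k+1$ and $k+1+u$, together with the last bound of Lemma 2. This gives

$$u\,r(k+2u)\le D\sqrt{r(k)}+\log4.$$

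Thus (12) holds at integer times, with $r(s+2u)$ in its conclusion. Its hypothesis holds at $s=n$ and $u=1$, because $r(n)\le\log(24nB)$. The choices $u=1,2,4,\dots,m$ advance time by less than $4m$, and give $r(5n)\le720\,n\widetilde K/m^2$.

The claim follows from the minimax theorem, the bound $H^2\le\mathrm{KL}$, and $H^2(P_\theta,\widetilde P_\theta)\le2\eta\le n/m^2$. ∎

### 5.6 Proof of Proposition 1

**Part (a).** Let one observation be $(G,\ \theta+GZ)$, where $\theta\in\mathbb R^d$, and $G\sim N(0,1)$ and $Z\sim N(0,I_d)$ are independent. A sufficient statistic for $n$ observations consists of $\tau=\sum_iG_i^{-2}$ and the precision-weighted mean. Given $\tau$, this mean has law $N(\theta,I_d/\tau)$.

The variable $G^{-2}$ is stable with index $1/2$, so $\tau^{-1/2}$ has the law of $|G|/n$. The laws of the sufficient statistics at sizes $n$ and $n+m$ are therefore at distance

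$$\mathrm{TV}\Big(\frac{|G|}{n},\frac{|G|}{n+m}\Big)\le\frac{m}{n+m}.$$

Here we used that the first density is at least $n/(n+m)$ times the second. Sampling $n+m$ points conditionally on the statistic gives the amplifier.

Now consider $N\le\sqrt d$ samples. By a limit of flat priors and Anderson's inequality, every estimator satisfies

$$\sup_\theta\mathbb P_\theta(\|\hat\theta-\theta\|\ge1)\ge\mathbb P(|G|\,\|Z\|\ge N)\ge c$$

for a universal $c>0$. Also, $H^2(P_\theta,P_{\theta'})=2-2\,\mathbb E e^{-\|\theta-\theta'\|^2/(8G^2)}$ is bounded away from zero when $\|\theta-\theta'\|\ge1$. Replacing an arbitrary estimate by a nearly closest member of the family increases its loss by at most a constant factor. This proves the risk bound.

**Part (b).** Let $\nu=\mathrm{Ber}(e^{-\gamma})^{\otimes M}$. For $\theta\in\{1,\dots,M\}$, let $P_\theta$ be $\nu$ conditioned on bit $\theta$ being one. Then $dP_\theta/d\nu\le e^\gamma$, and the constant estimator $\nu$ has KL risk $\gamma$.

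Under the uniform prior, the posterior after $k$ samples is uniform on the bits that have always equalled one. Hence, given $\theta$,

$$\iota_k\overset{\text{law}}{=}\log M-\log\big(1+\mathrm{Bin}(M-1,e^{-\gamma k})\big).$$

By the Chernoff bound, this tends to $\gamma k$ in $L^2$ as $M\to\infty$. Take $s=n$ and $s'=n+\lceil2/\gamma\rceil$. The left side of (4) tends to a limit of at least $2$, and the right side tends to $\log4<2$. So for large $M$, no amplifier has error at most $1/4$. ∎

### 5.7 Proof of Theorem 3

**Upper bound.** Compute $\widehat Q$ from the first $k=\lfloor n/2\rfloor$ inputs, add $m$ draws from it, and shuffle all $n+m$ points. Let $h'$ be the number of undisclosed inputs among the last $n-k$.

The law of the verifier's view is unchanged if we first shuffle these $h'$ inputs with the $m$ new points. Condition on the disclosed indices and on the first $k$ inputs. By (13), (8) and data processing, the KL divergence of the view from its ideal law is at most $2Bm^2R_k\,\mathbb E[1/(h'+m)]$.

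The variable $h'$ is hypergeometric, with $h$ draws and success fraction $w\ge1/2$. Comparison with the binomial gives

$$\mathbb E\frac1{h'+m}\le\int_0^1x^{m-1}(1-w+wx)^h\,dx\le\int_0^1(1-w+wx)^{h+m-1}dx\le\frac2{h+m}.$$

Pinsker's inequality proves the upper bound in (7).

For the lower bound, we need a prior of small diameter.

**Lemma 3 (Local packing).** *In model (B) with $d=1$, there is a constant $C_B$ with the following property. If $NR_N\ge C_B$, then for some $\rho\ge R_N/C_B$ the family contains at least $e^{N\rho/6}$ members whose pairwise squared Hellinger distances lie in $[\rho,16\rho]$.*

*Proof.* Put $\epsilon^2=R_N/C_B$, so that $N\epsilon^2\ge1$, and suppose that no such set exists. For $b\ge\epsilon$, a maximal $b$-separated subset of a Hellinger ball of radius $2b$ then has fewer than $e^{Nb^2/6}$ points. By iteration, a ball of radius $2^j\epsilon$ is covered by at most $\exp(4^jN\epsilon^2/18)$ balls of radius $\epsilon$.

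Let $\mathcal N$ be a maximal $3\epsilon$-separated subset of the family. Each ball of radius $\epsilon$ contains at most one of its points, so it is finite. Let $\widehat P$ maximize the likelihood over $\mathcal N$. Given the true distribution $P$, choose $P_0\in\mathcal N$ within distance $3\epsilon$.

Under $P_0$, a fixed $P'$ has likelihood at least that of $P_0$ with probability at most $e^{-NH^2(P_0,P')/2}$. For $j\ge0$, let $E_j$ be the event $2^j\epsilon\le H(P_0,\widehat P)<2^{j+1}\epsilon$. A union bound gives $P_0^N(E_j)\le\exp(-4^jN\epsilon^2/4)$. By Cauchy–Schwarz and (9),

$$P^N(E_j)\le\big(1+\chi^2(P\|P_0)\big)^{N/2}\sqrt{P_0^N(E_j)}\le\exp\big\{N\epsilon^2(18B-4^j/8)\big\}.$$

Summing over the shells with $4^j\ge288B$, and bounding the others by their radius, gives $\mathbb E H^2(P,\widehat P)=O(B\epsilon^2)$. By (9), it follows that $R_N=O(B^2\epsilon^2)$. This is a contradiction when $C_B$ is a large multiple of $B^2$. ∎

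**Choice of prior.** All constants below depend only on $B$. Let $C=\lceil2400B\rceil$ and $R=R_{Cn}$. If $nR$ is below any given constant, the lower bound in (7) is trivial for small $c$. We may therefore assume that $nR$ is large.

Apply Lemma 3 with $N=Cn$, and let $\pi$ be uniform on a finite packing that it provides. We have $n\rho\ge1$. By (9) and convexity, the KL divergence from any member of the packing to any mixture of members is at most $\bar\rho:=64B\rho$. By Fano's inequality, $3n$ samples misidentify $\theta$ with probability at least $1/2$. Consequently,

$$
r(k)\ge\rho/8\qquad\text{for all }k\le3n.\tag{14}
$$

**Reduction to a fixed prefix.** Let $V$ denote the first $n-h$ samples. Take an amplifier whose error in the disclosure model is $\eta$, and run it on a random permutation of the $n$ samples. Remove one copy of each entry of $V$ from its output, shuffle the rest, and append the result to $V$. If the removal is impossible, append arbitrary points.

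In the ideal experiment, this operation produces $P_\theta^{n+m}$ exactly. We have thus built an ordinary amplifier of error at most $\eta$ that leaves $V$ in place. Applying it $L$ times adds $M=Lm$ points, has error at most $L\eta$, and still leaves $V$ in place. Let $Y$ be its output, and suppose that $M\le2n$.

**Conditional growth and fluctuation.** Along the true reveal path, define

$$a=\mathbb E[\iota_n\mid\theta,V],\qquad b=\mathbb E[\iota_{n+M}\mid\theta,V].$$

The difference $b-a$ is a sum of $M$ conditional KL risks, so it lies in $[0,M\bar\rho]$. By (14), its mean is at least $M\rho/8$. Hence

$$
\mathbb P(b-a\ge M\rho/16)\ge p:=1/(1024B).\tag{15}
$$

Apply the Efron–Stein inequality to the samples outside $V$. By (8), the variances of $\iota_n$ and $\iota_{n+M}$ given $(\theta,V)$ are at most $v:=K(h+M)\bar\rho$. Consider the three events

$$\iota_n(\theta,X_n)\le a+\sqrt{8v/p},\qquad \iota_{n+M}(\theta,Y)\ge b-\sqrt{8v/p},$$

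$$\iota_{n+M}(\theta,Y)-\iota_n(\theta,X_n)\le\log(8/p).$$

The first fails with probability at most $p/8$, by Chebyshev's inequality. The second depends only on $(\theta,Y)$, because $Y$ begins with $V$. It therefore fails with probability at most $p/8+L\eta$. The third fails with probability at most $p/8$, by (10) and Markov's inequality.

If $L\eta<p/2$, these events and the event in (15) have a common outcome. Therefore

$$M\rho/16\le2\sqrt{8K(h+M)\bar\rho/p}+\log(8/p).$$

Solving for $M$ and using $\rho\ge R/C_B$, we obtain $M<M_0:=C'(\sqrt{h/R}+1/R)$ for a constant $C'$.

Since $nR$ is large, we have $M_0\le n$. Choose $L=\lceil M_0/m\rceil$, so that $M_0\le M\le2n$. Then $L\eta\ge p/2$, and hence $\eta\ge(p/4)\min\{1,m/M_0\}$. This proves the lower bound in (7). ∎

## 6 Discussion

For bounded likelihood ratios and for Gaussian means, the learning curve determines the optimal amplification error. The slope of the information along the reveal path is the Bayes risk of the single-site posteriors. It measures the information that an amplifier lacks, and it also bounds the fluctuations that could conceal this deficit. As a result, the amplifiers built from an estimator are optimal up to constants.

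The conclusions have limits. The bounds evaluate the learning curve at sample sizes that differ by a constant factor, which matters near a sharp learning threshold. We have not optimized the dependence on $B$. Proposition 1 shows that a theory for all families must take more into account, including rare informative observations and zeros of the densities. Finally, Theorem 3 is restricted to $d=1$, because the coordinatewise amplifier rewrites its inputs and a disclosed sample would expose this. The cost of disclosure in high-dimensional product models remains open.
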